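# Convergence of Safeguarded Hestenes–Stiefel Methods for Interval-Valued Multiobjective Optimization without Curvature or Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study interval-valued multiobjective optimization problems (IVMOPs, in short) with continuously gH-differentiable objectives and a bounded level set. Pandey et al. proved that every accumulation point of their Hestenes–Stiefel-type (HS-type, in short) algorithm with Armijo steps is critical. We show that their conjugate parameter is identically zero. We then obtain their conclusion, under the same hypotheses and with the same line search, for the positive part of the actual HS parameter and for a class of hybrid parameters. Two restart tests are used: one for sufficient descent and one for growth of the criticality measure. No Lipschitz condition, Wolfe curvature condition or angle test is needed. Without the growth test, some accumulation point is still critical, but others may be noncritical. For the untruncated HS parameter with a scaled Armijo rule, the same guarantees hold if and only if the sufficient descent constant exceeds $1/2$. With the scaled rule, Lipschitz derivatives and one further test, we also obtain an $O(\varepsilon^{-2})$ iteration bound.

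**Keywords:** Hestenes–Stiefel method; Armijo line search; generalized Hukuhara derivative; interval-valued optimization; multiobjective optimization

**MSC:** 90C29; 90C30; 65K05; 65G40

## 1. Introduction

Descent methods for multiobjective optimization improve all objectives at every iteration. The basic example is the steepest descent method of Fliege and Svaiter [1]. When the objective values are known only within bounds, they can be modeled by intervals (see [2]). This leads to interval-valued multiobjective optimization problems (IVMOPs, in short), for which algorithms have been built on the generalized Hukuhara (gH, in short) derivative (see [3]).

The conjugate gradient method of Hestenes and Stiefel [4] (HS, in short) is difficult to analyze for nonconvex functions. Powell [5] showed that it can cycle even with exact line searches. Gilbert and Nocedal [6] replaced the HS parameter by its positive part and proved that the lower limit of the gradient norms is zero. They assumed a bounded level set, a Lipschitz gradient, sufficient descent and the Wolfe conditions. Lucambio Pérez and Prudente [7] extended this theorem to vector optimization. Recently, Mondal et al. [8] treated IVMOPs under the same four assumptions. In these analyses, the Wolfe curvature condition keeps the denominator of the HS parameter away from zero.

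An Armijo search gives no such control. Armijo-type results are available for other conjugate parameters [9,10], for modified HS formulas [11,12], and for methods that restart whenever the direction is too long [13]. Pandey, Upadhyay, Poddar and Stancu-Minasian [14] proposed an HS-type algorithm for IVMOPs with Armijo steps. Their main result [14, Theorem 3] states that every accumulation point is critical, assuming only continuous gH-differentiability and a bounded level set. However, as shown in Lemma 2, their algorithm coincides with steepest descent. We know of no result under these hypotheses for the actual HS parameter with Armijo steps, even for one real-valued objective.

This article makes three contributions. Each assumes continuous gH-differentiability, a bounded level set, and a restart whenever sufficient descent fails.

First, Theorem 1 extends [14, Theorem 3] from the zero parameter to a class containing the positive part of the HS parameter. It allows the Armijo rule of [14], as well as the Wolfe and Goldstein rules, which were left untreated there. Part (a) removes both the Lipschitz and the curvature conditions from the HS analysis of [6–8]. Part (b) shows that every accumulation point is critical if we also restart when the criticality measure grows by a prescribed, arbitrarily large factor. Example 3 shows that this second test cannot simply be omitted.

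Second, Theorem 1 covers the untruncated HS parameter with a scaled Armijo rule, provided that the sufficient descent constant $c$ exceeds $1/2$. The threshold is exact. The conclusion fails for every $c\le1/2$, and for $c<1/2$ it fails on a $C^\infty$ problem.

Third, for the scaled rule and Lipschitz derivatives, Theorem 2 gives an $O(\varepsilon^{-2})$ iteration bound under one additional restart test.

The main tool is Lemma 4. It shows that, after a short step, a small rate of descent must increase at least in proportion to the turning of the search direction. Related properties that are independent of the line search are known for the Dai–Yuan parameter (see [15,16]). The idea that slowly turning directions permit few long steps in a bounded set is due to Gilbert and Nocedal [6].

Section 2 fixes the notation. Section 3 presents the algorithm and its analysis. Section 4 gives the counterexamples, and Section 5 discusses the remaining questions.

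## 2. Preliminaries

For compact intervals $X=[\underline x,\overline x]$ and $Y=[\underline y,\overline y]$, we write $X\le_{LU}Y$ if $\underline x\le\underline y$ and $\overline x\le\overline y$. The gH-difference $X\ominus_{gH}Y$ is the interval whose endpoints are $\underline x-\underline y$ and $\overline x-\overline y$, taken in increasing order.

The following notion of differentiability is from [17].

**Definition 1.** An interval-valued function $\mathcal G$ on $\mathbb R^n$ is *gH-differentiable* at $u$ if there are $p,q\in\mathbb R^n$ such that its midpoint and radius satisfy
$$\operatorname{mid}\mathcal G(u+z)-\operatorname{mid}\mathcal G(u)=\langle p,z\rangle+o(\|z\|),$$
$$|\operatorname{rad}\mathcal G(u+z)-\operatorname{rad}\mathcal G(u)|=|\langle q,z\rangle|+o(\|z\|).$$
In this case,
$$D_{gH}\mathcal G(u,w):=\lim_{t\downarrow0}\frac{\mathcal G(u+tw)\ominus_{gH}\mathcal G(u)}{t}=\big[\langle p,w\rangle-|\langle q,w\rangle|,\ \langle p,w\rangle+|\langle q,w\rangle|\big].$$
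We call $\mathcal G$ *continuously gH-differentiable* if it is gH-differentiable everywhere and $D_{gH}\mathcal G(\cdot,w)$ is continuous for every $w$.

Throughout, $\mathcal H_1,\dots,\mathcal H_m$ are continuously gH-differentiable, with associated vectors $p_k(u)$ and $q_k(u)$. The collection of their $2m$ endpoint functions is denoted by $\mathcal F$. Define
$$\Phi(u,w):=\max_{1\le k\le m}\big(\langle p_k(u),w\rangle+|\langle q_k(u),w\rangle|\big).$$

**Definition 2.** A point $u$ is *critical* if $\Phi(u,w)\ge0$ for all $w\in\mathbb R^n$.

This is the notion used in [14]. As in that paper, the steepest descent direction $d(u)$ is the minimizer of $\Phi(u,w)+\frac12\|w\|^2$ over $w$. The next lemma collects standard facts (compare [1]).

**Lemma 1.** *The following statements hold.*

*(i) The maps $D_{gH}\mathcal H_k$ and $\Phi$ are jointly continuous, and $\Phi(u,\cdot)$ is sublinear.*

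*(ii) We have $\Phi(u,d(u))=-\|d(u)\|^2$ and $\Phi(u,w)\ge-\|d(u)\|\|w\|$. The function $\|d(\cdot)\|$ is continuous and vanishes exactly at the critical points.*

*(iii) Every $f\in\mathcal F$ is continuous, and $f(u+z)-f(u)\le\max_{0\le\tau\le1}\Phi(u+\tau z,z)$.*

**Proof.** Evaluating the gH-derivatives at the coordinate vectors shows that $p_k$ and $q_k$ are locally bounded. Hence the derivatives are Lipschitz in $w$, locally uniformly in $u$, which gives joint continuity. Moreover, $\Phi(u,\cdot)$ is the support function of $C:=\operatorname{conv}\{p_k(u)\pm q_k(u):1\le k\le m\}$. This proves (i).

Let $g$ be the point of least norm in $C$. Then $\Phi(u,-g)=-\|g\|^2$ and $\Phi(u,w)\ge\langle g,w\rangle$. It follows that $d(u)=-g$ and $\|d(u)\|=-\min_{\|w\|\le1}\Phi(u,w)$, which proves (ii).

By Definition 1, $f$ is continuous, and the upper right Dini derivative of $\tau\mapsto f(u+\tau z)$ is at most $\Phi(u+\tau z,z)$. The mean value inequality gives (iii). □

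## 3. Safeguarded HS Method for IVMOP

Consider the problem
$$\text{(IVMOP)}\qquad\text{Minimize }\ \mathcal H(u):=(\mathcal H_1(u),\dots,\mathcal H_m(u))\quad\text{subject to }u\in\mathbb R^n.$$
For the initial point $u_0$, we assume throughout this section that the level set
$$\mathcal T:=\{u:\mathcal H_k(u)\le_{LU}\mathcal H_k(u_0)\text{ for all }k\}$$
is bounded. It is then compact. By Lemma 1(i), the nondecreasing function
$$\omega(t):=\sup\{|\Phi(v,e)-\Phi(u,e)|:\ u\in\mathcal T,\ \|v-u\|\le t,\ \|e\|=1\}$$
tends to zero as $t\downarrow0$.

Write $\Phi_s:=\Phi(u_s,\cdot)$ and $d_s:=d(u_s)$. We study the iteration
$$u_{s+1}=u_s+t_sw_s,\qquad w_0=d_0,\qquad w_s=d_s+\beta_sw_{s-1}.\tag{1}$$
For $s\ge1$, put
$$a_s:=\Phi_{s-1}(d_s)-\Phi_s(d_s),\qquad b_s:=\Phi_s(w_{s-1})-\Phi_{s-1}(w_{s-1}).$$
Following [7], the HS and Dai–Yuan parameters are
$$\beta_s^{HS}:=\frac{a_s}{b_s},\qquad\beta_s^{DY}:=\frac{\|d_s\|^2}{b_s}.$$
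Both are taken to be zero if $b_s=0$. We also set $\beta_s^{HS+}:=\max\{\beta_s^{HS},0\}$. For one real-valued objective with gradients $g_s$, the parameter $\beta_s^{HS}$ is the classical quotient $\langle g_s,y_s\rangle/\langle w_{s-1},y_s\rangle$, where $y_s=g_s-g_{s-1}$.

The algorithm of [14] uses instead the quotient $(\|d_s\|^2-\|d_{s-1}\|^2)/b_s$. It is replaced by zero if it is negative or undefined, or if $\|d_s\|>\|d_{s-1}\|$. (We read Equation (9) of [14] so that $\beta_s\ge0$, as the proof of Lemma 7 there does.)

**Lemma 2.** *With the parameter of [14], we have $\beta_s=0$ for all $s$.*

**Proof.** Suppose that $w_{s-1}=d_{s-1}$, which holds for $s=1$. If $\|d_s\|>\|d_{s-1}\|$, then $\beta_s=0$ by definition. Otherwise the numerator is nonpositive, while Lemma 1(ii) gives
$$b_s\ge\|d_{s-1}\|\,(\|d_{s-1}\|-\|d_s\|)\ge0.$$
The quotient is therefore nonpositive or undefined, so again $\beta_s=0$ and $w_s=d_s$. The claim follows by induction. □

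We next describe the step sizes. Fix $0<\gamma<\gamma'<1$ and $0<\rho_-\le\rho_+$, and put $\psi_s(t):=\max_{f\in\mathcal F}[f(u_s+tw_s)-f(u_s)]$. The Armijo condition of [14] is
$$\mathcal H_k(u_s+tw_s)\ominus_{gH}\mathcal H_k(u_s)\le_{LU}\gamma t\,D_{gH}\mathcal H_k(u_s,w_s)\quad\text{for all }k.\tag{2}$$
Comparing upper endpoints shows that it implies
$$\psi_s(t)\le\gamma t\,\Phi_s(w_s).\tag{3}$$
We consider four rules.

- **(A) Armijo rule of [14].** $t_s$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying (2).
- **(B) Scaled Armijo rule** (compare [9]). Choose $\rho_s\in[\rho_-,\rho_+]$ and set $\bar t=\rho_s|\Phi_s(w_s)|/\|w_s\|^2$. Then $t_s$ is the largest $t\in\{\bar t,\bar t/2,\dots\}$ satisfying (3).
- **(W) Wolfe rule.** $t_s>0$ satisfies (3) and $\Phi_{s+1}(w_s)\ge\gamma'\Phi_s(w_s)$.
- **(G) Goldstein rule.** $t_s>0$ satisfies (3) and $\psi_s(t_s)\ge\gamma't_s\Phi_s(w_s)$.

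Such steps exist whenever $u_s\in\mathcal T$ and $\Phi_s(w_s)<0$. Indeed, (2) and (3) hold strictly for small $t>0$. Since $\mathcal T$ is bounded, there is a first $t^*>0$ with equality in (3). It satisfies (G), and Lemma 1(iii) yields a step in $(0,t^*]$ satisfying (W).

We can now state the algorithm.

**Algorithm 1** (Safeguarded HS method for IVMOP)

1. Choose $u_0\in\mathbb R^n$, $c\in(0,1)$, $K\in[1,\infty]$ and a step rule. Set $s=0$.
2. Compute $d_s$. If $d_s=0$, stop.
3. If $s=0$, set $\beta_0=0$. Otherwise choose a candidate $\beta$, and let $i(s)$ be the last index $i<s$ with $\beta_i=0$. Set $\beta_s=\beta$ if both
$$\Phi_s(d_s+\beta w_{s-1})\le-c\|d_s\|^2\tag{4}$$
and
$$\|d_s\|\le K\min_{i(s)\le j<s}\|d_j\|\tag{5}$$
hold. If either fails, set $\beta_s=0$.
4. Compute $w_s$, $t_s$ and $u_{s+1}$ from (1) and the step rule. Increase $s$ by one and go to Step 2.

The choice $K=\infty$ removes test (5). The proofs below also allow additional restarts ($\beta_s=0$) at arbitrary iterations. We treat two kinds of candidates.

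- **(I)** For fixed $\theta\in[0,1)$ and $M\ge0$, the candidate satisfies
$$\beta\ge0,\qquad\beta b_s\le\theta\|d_s\|^2+M|a_s|.$$
Here $c\in(0,1)$ is arbitrary, and we put $\kappa:=1-\theta$.
- **(II)** The candidate is $\beta_s^{HS}$, of either sign, and $c>1/2$. Here we put $\kappa:=2c-1$ and $M:=1$.

**Remark 1.** Class (I) contains the zero parameter, $\beta_s^{HS+}$, and the hybrid $\max\{0,\min\{\beta_s^{HS},\beta_s^{DY}\}\}$ of [18]. It also contains the convex hybrids
$$\max\{0,(1-\theta_s)\beta_s^{HS}+\theta_s\beta_s^{DY}\},\qquad0\le\theta_s\le\theta<1.$$
Convex hybridization was proposed as future work in [14].

**Remark 2.** Let $\mathcal H=[f,f]$, where $f$ is a strongly convex quadratic with condition number at most $K^2$. Exact steps satisfy (W) when $\gamma\le1/2$. With these steps and the candidate $\beta_s^{HS+}$, neither test ever fails, so Algorithm 1 is the classical method of [4].

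For the analysis, define
$$e_s:=\frac{w_s}{\|w_s\|},\qquad\sigma_s:=-\Phi_s(e_s),\qquad\ell_s:=\|u_{s+1}-u_s\|,\qquad r_s:=\frac{\|d_s\|}{\|w_s\|}.$$
Thus $\sigma_s$ is the rate of descent per unit length. Every $w_s$ satisfies $\Phi_s(w_s)\le-c\|d_s\|^2$. Together with Lemma 1(ii), this gives
$$0<c\,r_s\|d_s\|\le\sigma_s\le\|d_s\|.\tag{6}$$
By (3), all iterates lie in $\mathcal T$. The definition of $\omega$ and Lemma 1(iii) therefore yield
$$|a_s|\le\omega(\ell_{s-1})\|d_s\|,\tag{7}$$
$$f(u_s+\ell e_s)-f(u_s)\le\ell\,(\omega(\ell)-\sigma_s)\qquad(f\in\mathcal F,\ \ell>0).\tag{8}$$

The following lemma contains what the convergence proof needs from the line search.

**Lemma 3.** *If Algorithm 1 generates an infinite sequence, then $\sigma_s\to0$. Under rule (B), we also have $\ell_s\to0$.*

**Proof.** By (3), every $f\in\mathcal F$ decreases by at least $\gamma\sigma_s\ell_s$ at step $s$. Since $f$ is bounded on $\mathcal T$, we have $\sum_s\sigma_s\ell_s<\infty$. Suppose that $\sigma_s\ge\bar\sigma>0$ along a subsequence. Then $\ell_s\to0$ along it.

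*Case 1: rule (W) or (G).* We have $(1-\gamma')\sigma_s\le\omega(\ell_s)$. This follows from the definition of $\omega$ under (W), and from (8) under (G). It contradicts $\ell_s\to0$.

*Case 2: rule (A) or (B).* By (6), the first trial step has length $\|w_s\|\ge c\|d_s\|\ge c\bar\sigma$ under (A). Under (B), its length is $\rho_s\sigma_s\ge\rho_-\bar\sigma$.

Pass to a further subsequence with $u_s\to\bar u$ and $e_s\to\bar e$. Both endpoints of every $D_{gH}\mathcal H_k(\bar u,\bar e)$ are at most $-\bar\sigma$. Hence there is $\bar\ell\in(0,\min\{c,\rho_-\}\bar\sigma]$ such that, for all $k$ and all $\ell\in(0,\bar\ell]$,
$$\mathcal H_k(\bar u+\ell\bar e)\ominus_{gH}\mathcal H_k(\bar u)\le_{LU}\gamma\ell\,D_{gH}\mathcal H_k(\bar u,\bar e),$$
with strict inequality in both endpoints. By continuity and compactness, the same inequalities hold at $(u_s,e_s)$ for all $\ell\in[\bar\ell/2,\bar\ell]$ and all large $s$ in the subsequence. One of the trial lengths lies in this interval, so $\ell_s\ge\bar\ell/2$. This is again a contradiction.

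Finally, rule (B) gives $\ell_s\le\rho_+\sigma_s$, which proves the last assertion. □

The next estimate holds for arbitrary step sizes and requires no lower bound on $b_s$.

**Lemma 4.** *In cases (I) and (II), for every $s\ge1$,*
$$\sigma_s-\sigma_{s-1}\ge r_s\big(\kappa\|d_s\|-M\omega(\ell_{s-1})-\sigma_{s-1}\big).\tag{9}$$

**Proof.** By the definition of $b_s$,
$$\Phi_s(w_{s-1})=b_s-\sigma_{s-1}\|w_{s-1}\|.\tag{10}$$

*Case 1: $\beta_s\ge0$.* In both (I) and (II), we have $\|d_s\|^2-\beta_sb_s\ge\kappa\|d_s\|^2-M|a_s|$. Sublinearity, (10) and the inequality $\beta_s\|w_{s-1}\|\ge\|w_s\|-\|d_s\|$ give
$$\begin{aligned}\sigma_s\|w_s\|&\ge-\Phi_s(d_s)-\beta_s\Phi_s(w_{s-1})\\&=\|d_s\|^2-\beta_sb_s+\sigma_{s-1}\beta_s\|w_{s-1}\|\\&\ge\kappa\|d_s\|^2-M|a_s|+\sigma_{s-1}(\|w_s\|-\|d_s\|).\end{aligned}$$
Dividing by $\|w_s\|$ and using (7), we obtain (9).

*Case 2: $\beta_s<0$.* This occurs only in (II). We have $d_s=w_s+|\beta_s|w_{s-1}$ and $|\beta_s|b_s=-a_s$. Sublinearity, (4) and (10) give
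$$-\|d_s\|^2=\Phi_s(d_s)\le-c\|d_s\|^2-a_s-\sigma_{s-1}|\beta_s|\|w_{s-1}\|.$$
Since $\|w_s\|\le\|d_s\|+|\beta_s|\|w_{s-1}\|$, it follows that
$$\sigma_{s-1}\|w_s\|\le\sigma_{s-1}\|d_s\|+(1-c)\|d_s\|^2+|a_s|.$$
Subtracting this from $\sigma_s\|w_s\|\ge c\|d_s\|^2$, we get
$$(\sigma_s-\sigma_{s-1})\|w_s\|\ge(2c-1)\|d_s\|^2-|a_s|-\sigma_{s-1}\|d_s\|.$$
By (7), this implies (9). □

We now prove the main result.

**Theorem 1.** *Let $\mathcal H$ be continuously gH-differentiable, let $\mathcal T$ be bounded, and let $(u_s)$ be an infinite sequence generated by Algorithm 1. Suppose that either (I) holds and any of the rules (A), (B), (W), (G) is used, or (II) holds and rule (B) is used.*

*(a) For every $K\in[1,\infty]$, we have $\liminf_{s\to\infty}\|d_s\|=0$. In particular, some accumulation point is critical.*

*(b) If $K<\infty$, then $\|d_s\|\to0$, and every accumulation point is critical.*

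**Proof.** (a) Suppose, on the contrary, that $\|d_s\|\ge\varepsilon>0$ for all $s$. Choose $\lambda>0$ with $M\omega(\lambda)\le\kappa\varepsilon/4$. Call an index $j$ *short* if $\ell_j\le\lambda$, and *long* otherwise. By Lemma 3, there is $s_0$ such that $\sigma_j\le\kappa\varepsilon/4$ for all $j\ge s_0$. Lemma 4 gives
$$\sigma_{j+1}-\sigma_j\ge\frac{\kappa\varepsilon}{2}\,r_{j+1}>0\qquad\text{for every short }j\ge s_0.\tag{11}$$
A positive sequence tending to zero cannot be eventually increasing. Hence there are infinitely many long indices. Under rule (B), this already contradicts Lemma 3.

It remains to treat case (I), in which all $\beta_s\ge0$. From (1),
$$\|w_s\|(e_s-e_{s-1})=d_s+\big(\beta_s\|w_{s-1}\|-\|w_s\|\big)e_{s-1}.$$
The scalar in parentheses has absolute value at most $\|d_s\|$. Therefore
$$\|e_s-e_{s-1}\|\le2r_s.\tag{12}$$

Fix an integer $J$ with $J\lambda>2\operatorname{diam}\mathcal T$. For $s_1\ge s_0$, put $\bar\sigma:=\sup_{j\ge s_1}\sigma_j$. Choose $s_2$ so that exactly $J$ of the indices $s_1,\dots,s_2-1$ are long. Summing over this range, we have
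$$\sum_{j\text{ short}}(\sigma_{j+1}-\sigma_j)=\sigma_{s_2}-\sigma_{s_1}+\sum_{j\text{ long}}(\sigma_j-\sigma_{j+1})\le(J+1)\bar\sigma.$$
For a long index $j$, (6) gives $r_{j+1}\le\bar\sigma/(c\varepsilon)$. Combining these estimates with (11), we obtain
$$\sum_{j=s_1}^{s_2-1}r_{j+1}\le\left(\frac{2(J+1)}{\kappa\varepsilon}+\frac{J}{c\varepsilon}\right)\bar\sigma.$$
This bound does not depend on the number of short indices. By Lemma 3, we may take $s_1$ so large that it is at most $1/4$.

Then (12) gives $\|e_j-e_{s_1}\|\le1/2$, and hence $\langle e_j,e_{s_1}\rangle\ge1/2$, for $s_1\le j\le s_2$. Consequently,
$$\operatorname{diam}\mathcal T\ge\langle u_{s_2}-u_{s_1},e_{s_1}\rangle\ge\frac12\sum_{j=s_1}^{s_2-1}\ell_j\ge\frac{J\lambda}{2}>\operatorname{diam}\mathcal T.$$
This contradiction proves that $\liminf\|d_s\|=0$. Compactness of $\mathcal T$ and Lemma 1(ii) give a critical accumulation point.

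(b) If $\beta_s=0$, then $\|d_s\|=\sigma_s$. If $\beta_s\ne0$, then (5) gives $\|d_s\|\le K\sigma_{i(s)}$. When $\beta_s=0$ infinitely often, we have $i(s)\to\infty$, so $\|d_s\|\to0$ by Lemma 3.

Otherwise, let $i$ be the last index with $\beta_i=0$. For $s>i$, (5) gives $\|d_s\|\le K\min_{i\le j<s}\|d_j\|$, and the right side tends to zero by (a). In both cases, Lemma 1(ii) shows that every accumulation point is critical. □

**Remark 3.** By Lemma 2, Theorem 3 of [14] is the special case $\beta_s\equiv0$ of Theorem 1(b) with rule (A).

The HS analyses in [6–8] assume (4) as a hypothesis, so they correspond to rule (W) with $K=\infty$. For that rule, our proof uses only the continuity and sublinearity of $\Phi$, the boundedness of the iterates, and $\sum\sigma_s\ell_s<\infty$. It therefore also applies to the function that [8] builds from coordinatewise gH-gradients in place of $\Phi$.

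**Remark 4.** Tests (4) and (5) impose no upper bound on $\|w_s\|$ and no lower bound on $\sigma_s/\|d_s\|$. Moreover, the computation in Case 1 of Lemma 4 shows that $\beta_s^{HS+}$ passes (4) automatically when $\omega(\ell_{s-1})\le(1-c)\|d_s\|$. Thus (4) does not force a restart when the steps become very short at noncritical points.

Lemma 4 also yields the order of complexity known for multiobjective steepest descent [20]. For this we use one more test, similar to the two-sided descent test of Powell [19].

**Theorem 2.** *Let $\mathcal H$ be continuously gH-differentiable with $\mathcal T$ bounded. Suppose that, for some $L>0$, we have $\omega(t)\le Lt$ whenever $0\le t\le\rho_+\max_{\mathcal T}\|d\|$. Run Algorithm 1 with rule (B), and with either the candidate $\beta_s^{HS+}$ (so that $\kappa=1$) or candidate (II). Fix $K'>0$ and restart also when*
$$|\beta\,\Phi_s(w_{s-1})|>K'\|d_s\|^2.$$
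*If $\|d_s\|>\varepsilon>0$ for $0\le s<N$, then*
$$N\le\frac{\Delta}{\gamma\chi\mu^2\varepsilon^2},$$
*where*
$$\Delta:=\min_{f\in\mathcal F}\big(f(u_0)-\min_{\mathcal T}f\big),\quad\chi:=\min\Big\{\rho_-,\frac{1-\gamma}{2L}\Big\},\quad\mu:=\frac{c\kappa}{(1+K')(1+L\rho_+)}.$$

**Proof.** We show by induction that $\sigma_s\ge\mu\varepsilon$ for $s<N$. This is clear whenever $\beta_s=0$, and in particular for $s=0$. Let $\beta_s\ne0$, so that $\beta_sb_s=a_s$. Put $\nu:=\kappa/(1+L\rho_+)$, and note that $\omega(\ell_{s-1})\le L\rho_+\sigma_{s-1}$.

If $\sigma_{s-1}\le\nu\varepsilon$, then (9) with $M=1$ gives $\sigma_s\ge\sigma_{s-1}\ge\mu\varepsilon$.

If $\sigma_{s-1}>\nu\varepsilon$, then (10), (7) and the additional test give
$$|\beta_s|\,\sigma_{s-1}\|w_{s-1}\|\le L\rho_+\sigma_{s-1}\|d_s\|+K'\|d_s\|^2.$$
Hence
$$\|w_s\|\le(1+L\rho_+)\|d_s\|+\frac{K'\|d_s\|^2}{\nu\varepsilon}\le\frac{(1+K')\|d_s\|^2}{\nu\varepsilon},$$
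and (6) yields $\sigma_s\ge\mu\varepsilon$. This completes the induction.

By (8), every trial length $\ell\le(1-\gamma)\sigma_s/L$ satisfies (3). Therefore $\ell_s\ge\chi\sigma_s$. Each of the first $N$ steps thus decreases every $f\in\mathcal F$ by at least $\gamma\chi\mu^2\varepsilon^2$, which gives the bound. □

## 4. Examples

In this section we show that the restrictions $c>1/2$ in (II) and $K<\infty$ in Theorem 1(b) are necessary. All examples have $n=2$, $m=1$ and $\mathcal H=[f,f+1]$. Thus $\Phi(u,w)=\langle\nabla f(u),w\rangle$, and (2) and (3) are the usual Armijo condition. The constant $\gamma\in(0,1)$ is arbitrary. We write $A\sim B$ if $A/B\to1$.

We use three elementary constructions.

**Prescribing gradients.** Let $F\in C^1(\mathbb R^2)$, and let the points $u_s$ be distinct, each at positive distance from the set of the others. Suppose that $\delta_s:=g_s-\nabla F(u_s)\to0$. Fix a smooth function $\varphi$ supported in the unit disc and equal to one on the disc of radius $1/2$. For sufficiently small radii $\varrho_s$, the terms of
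$$f(u):=F(u)+\sum_s\varphi\Big(\frac{u-u_s}{\varrho_s}\Big)\langle\delta_s,u-u_s\rangle\tag{13}$$
have disjoint supports and $C^1$ norms $O(\|\delta_s\|)$. Hence $f\in C^1$, $f(u_s)=F(u_s)$ and $\nabla f(u_s)=g_s$. We may also arrange that $|f-F|\le1/2$.

**Recognizing HS directions.** Let $v^-$ be parallel to $w_{s-1}$, and let $v$ be linearly independent of $v^-$. Suppose that $y_s=g_s-g_{s-1}$ is nonzero and orthogonal to $v$. Then $b_s\ne0$. Since the HS direction is orthogonal to $y_s$,
$$-g_s+\beta_s^{HS}w_{s-1}=Bv,\qquad B=-\frac{\det(v^-,g_s)}{\det(v^-,v)}.\tag{14}$$

**Starting a run under rule (B).** Let $\rho_-<\rho_+$. Suppose that a convergent run $u_1,u_2,\dots$ has been constructed in which every first trial step is accepted. Suppose also that $g_1$ and $w_1$ are linearly independent, with $\|w_1\|>\|g_1\|$. Put
$$w_0=-g_0:=\tau(w_1+g_1),\qquad\tau:=-\frac{\langle g_1,w_1\rangle}{\langle w_1+g_1,w_1\rangle}>0.$$
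Then $g_1-g_0$ is nonzero and orthogonal to $w_1$, so $w_1$ is the HS direction that follows $w_0$.

Choose $\rho_0\in[\rho_-,\rho_+]$ so that $u_0:=u_1-\rho_0w_0$ differs from the later iterates and their limit. Modify $f$ smoothly near $u_0$, so that $\nabla f(u_0)=g_0$ and $f(u_0)$ is large enough for (3). Finally, modify $f$ outside a disc containing all iterates so that it is coercive. The run then starts with a steepest descent step, and $\mathcal T$ is bounded.

In Examples 1 and 2, we use rule (B) and the candidate $\beta_s^{HS}$, and we fix $\rho\in(\rho_-,\rho_+)$. The gradient norms will be bounded above and away from zero. Hence (5) holds for every sufficiently large $K$, including $K=\infty$.

**Example 1.** *For every $c\le1/2$, the iterates can converge to a noncritical point of a $C^1$ function.*

Let $k\ge k_0$, with $k_0$ large. Put
$$\iota_k=(-1)^k,\quad h_k=k^{-2},\quad h_k'=k^{-2}+k^{-4},\quad\eta_k=k^{-1/2},\quad\pi_k=-\sum_{j>k}\iota_j\eta_jj^{-4}=O(k^{-4}).$$
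With $v_k=(\iota_k,-h_k)$ and $v_k'=(\iota_k,-h_k')$, define the successive iterates by $P_{k_0}=0$ and
$$P_k'=P_k+\rho h_kv_k,\qquad P_{k+1}=P_k'+\rho h_kv_k'.$$
They converge, and their second coordinates decrease strictly. At $P_k$ and $P_k'$, respectively, prescribe the gradients
$$G_k=(\pi_{k-1}-\iota_k\eta_kh_k,\ 1-\eta_k),\qquad G_k'=(\pi_k,1).$$
These tend to $(0,1)$, so (13) applies with $F(x,z)=z$. Moreover,
$$G_k-G_{k-1}'=-\eta_k(\iota_kh_k,1)\perp v_k,\qquad G_k'-G_k=\eta_k(\iota_kh_k',1)\perp v_k'.$$
By (14), the HS directions at $P_k$ and $P_k'$ are $B_kv_k$ and $B_k'v_k'$, where
$$B_k=\frac{1-\eta_k+O(k^{-4})}{h_k+h_{k-1}'},\qquad B_k'\sim k^4.$$
Both $-\langle G_k,v_k\rangle$ and $-\langle G_k',v_k'\rangle$ equal $h_k(1+O(k^{-2}))$. Therefore, for large $k$,
$$\frac{-\langle G_k,B_kv_k\rangle}{\|G_k\|^2}=\frac{1+O(k^{-1})}{2(1-k^{-1/2})}>\frac12,\qquad\frac{-\langle G_k',B_k'v_k'\rangle}{\|G_k'\|^2}\sim k^2.$$
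Thus (4) holds for every $c\le1/2$.

At both points, $\sigma_s\sim h_k$ and $\ell_s\sim\rho h_k$, and the decrease of $f$ is asymptotic to $\sigma_s\ell_s$. Hence $\rho_s:=\ell_s/\sigma_s$ is admissible, and the first trial step is accepted. Starting the run as described above, with first direction $B_{k_0}v_{k_0}$ at $P_{k_0}$, we obtain a sequence whose limit has gradient $(0,1)$.

**Example 2.** *For every $c<1/2$, the same failure occurs for a $C^\infty$ function that is a cubic polynomial near the limit.*

Choose $q\in(0,1)$ with $q/(1+q)>c$, and put $\xi:=(1+q)/(\rho(1-q))$. Let
$$f(x,z)=z+xz-\tfrac13\xi(1-q)x^3,\qquad u_s=(x_s,\xi x_s^2),\qquad x_{s+1}=-qx_s,$$
with $x_1\ne0$ small. Then $g_s=(\xi qx_s^2,\,1+x_s)$, and
$$y_s=(x_s-x_{s-1})\big(\xi q(x_s+x_{s-1}),\,1\big),$$
$$v_s:=u_{s+1}-u_s=(x_{s+1}-x_s)\big(1,\,-\xi q(x_s+x_{s-1})\big).$$
These two vectors are orthogonal. By (14), $w_s=B_sv_s$ with
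$$B_s\sim\frac{q}{(1+q)\,\xi(1-q^2)x_s^2}.$$
Both $-\langle g_s,v_s\rangle$ and $f(u_s)-f(u_{s+1})$ are asymptotic to $\xi(1-q^2)x_s^2$. It follows that
$$\frac{-\langle g_s,w_s\rangle}{\|g_s\|^2}\to\frac q{1+q}>c,\qquad\frac{\ell_s}{\sigma_s}\to\rho.$$
For $|x_1|$ small enough, (4) therefore holds at every step, and the first trial step with $\rho_s=\ell_s/\sigma_s$ is accepted. We start the run as above. The iterates converge to the origin, where $\nabla f=(0,1)$.

**Example 3.** *With $K=\infty$, rule (A), the candidate $\beta_s^{HS+}$ and any $c\in(0,1)$, an accumulation point can be noncritical.*

Put $h_k=2^{-k}$ and $\iota_k=(-1)^k$ for $k\ge k_0$, with $k_0$ large. The iterates start at $P_{k_0}$ and visit $P_k,Q_k,R_k,P_{k+1},\dots$, where
$$P_k=\big(-\iota_k(1+1/k),\,12h_k\big),\qquad Q_k=P_k+(2\iota_kh_k,0),\qquad R_k=(0,10h_k).$$
The search directions at these three points will be
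$$Q_k-P_k,\qquad R_k-Q_k,\qquad2^{k-1}(P_{k+1}-R_k).$$
At $P_k$, prescribe the gradient $g=-w$. At $Q_k$ and $R_k$, let $g^-$ and $w^-$ be the preceding gradient and direction, and prescribe
$$g=-w+\beta w^-,\qquad\beta=\frac{\|w\|^2+\langle g^-,w\rangle}{\langle w^-,w\rangle}.$$
This choice gives $\langle g-g^-,w\rangle=0$.

We first check the directions. By reflection, assume that $\iota_k=1$, and write $h=h_k$. At both $Q_k$ and $R_k$, the path turns downward through an angle $\vartheta\sim2h$. Let $e=w/\|w\|$, and let $e^\perp$ be its upward unit normal. Then
$$\langle g,e\rangle=\langle g^-,e\rangle,\qquad\langle g,e^\perp\rangle=(\|w\|+\langle g^-,e\rangle)\tan\vartheta.$$

- At $Q_k$, we have $\|w\|\to1$, $\langle g,e\rangle\sim-2h$ and $\langle g,e^\perp\rangle\sim2h$. Hence $\beta=\beta^{HS}>0$, and (4) holds.
- At $R_k$, we have $\|w\|\sim1/(2h)$, $\langle g,e\rangle\sim-2h$ and $\langle g,e^\perp\rangle\to1$. Again $\beta=\beta^{HS}>0$. Moreover, $g\to(0,1)$ and $\langle g,w\rangle\to-1$, so (4) holds. The first coordinate of $e^\perp$ is asymptotic to $4h$, so that of $g$ is asymptotic to $2h$.
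- At $P_{k+1}$, the gradient is $(h,0)$. Thus $a_s\sim-h^2$ and $b_s\to3/2$, so $\beta_s^{HS+}=0$, as required.

We now construct the function. Take a smooth $F_0$ that equals the second coordinate near the origin, vanishes near $(\pm1,0)$, and is at least $1$ for $\|u\|\ge3/2$. Set
$$F(u)=F_0(u)+\sum_{k\ge k_0}\varphi\big(k^3(u-P_k)\big)\big(12h_k-\langle Q_k-P_k,\,u-P_k\rangle\big).$$
The terms have disjoint supports and $C^1$ norms $O(k^32^{-k})$. The prescribed gradients differ from those of $F$ by vectors tending to zero. Hence (13) gives a $C^1$ function $f$ with the prescribed gradients and with
$$f(P_k)=12h_k,\qquad f(Q_k)=12h_k-4h_k^2,\qquad f(R_k)=10h_k.$$
Since $f\ge1/2$ for $\|u\|\ge3/2$, the level set is bounded.

It remains to check rule (A). At $P_k$ and $Q_k$, the decrease for $t=1$ is asymptotic to $-\langle g,w\rangle$, so $t=1$ is accepted. At $R_k$, every trial step $t>2^{1-k}$ leads to a point of norm at least $2$ and is rejected. The step $t=2^{1-k}$ reaches $P_{k+1}$ with decrease $4h$, while $-t\langle g,w\rangle\sim2h$, so it is accepted.

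Thus Algorithm 1 generates the stated sequence. We have $R_k\to0$ and $\nabla f(0)=(0,1)$, so the origin is a noncritical accumulation point.

## 5. Conclusions and Future Research Directions

For continuously gH-differentiable IVMOPs with a bounded level set, we have extended the convergence theorem of [14] to the positive part of the actual HS parameter and to a class of hybrids. The extension uses a sufficient descent test and a growth test, and needs neither a curvature condition nor Lipschitz derivatives. With the scaled Armijo rule, truncation can be dropped exactly when the descent constant exceeds $1/2$.

The results are theoretical, and we have not tested the algorithm numerically. The iteration bound of Theorem 2 requires Lipschitz derivatives, the scaled rule and an additional restart test. We prove no rate for rule (A).

Two questions remain. The first concerns the endpoint $\theta=1$, which contains the positive part of the Dai–Yuan parameter and is not covered by Theorem 1. The second is whether additional smoothness restores convergence of the untruncated method at $c=1/2$, since the function in Example 1 is only shown to be $C^1$.
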